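# A Short Proof of the Improvement Theorem and the Parameter Bounds for the Parametric Center Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Ax\le b+dt$ be a system of $m$ linear inequalities that is bounded and strictly feasible at $t=0$, with $d$ outside the range of $A$. Freund and Tan proved that, from a point within local distance $1/21$ of the analytic center, the center can be tracked with one Newton step per iteration while $t$ changes at the geometric rate $1/(128m)$. We give a short, self-contained proof for the same algorithm under the same hypotheses. It rests on a one-line inequality for nonnegative vectors. Applied to one vector, the inequality bounds the error of the Newton step. Applied to another, it bounds the feasible range of $t$. The proof also permits a longer step, for which the rate is $1/(10m)$.

**Key Words:** analytic center, Newton step, parametric right-hand side, interior-point algorithm.

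## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ and $b,d\in\mathbb R^m$, the analytic center of the system $Ax\le b+dt$ (see Sonnevend [7]) is the solution $\hat x_t$ of

$$
P(t):\qquad \text{maximize }\ \sum_{i=1}^m\ln(b_i+d_it-A_ix)\qquad\text{s.t. }\ Ax<b+dt .
$$

The parametric center problem asks for an approximation to $\hat x_t$ as $t$ increases. Freund and Tan [2] gave an algorithm for it, with a sequel in [8]. Their main result has two parts. An improvement theorem says that each iteration preserves closeness to the center. A companion theorem bounds the feasible range of $t$, and so shows that each iteration makes geometric progress. The proofs use Renegar's theorem on Newton's method [5], a second measure of closeness from Freund [1], comparisons among several local norms, and ellipsoids containing two extended systems.

The shortest route known to us from the later literature has four steps:

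1. Bound the Newton decrement after the right-hand side moves.
2. Show that a Newton step squares the decrement, as in Roos and Vial [6].
3. Convert the new decrement into a distance to the center, as in Nesterov [3, Chapter 5].
4. Bound the range of $t$ by an ellipsoid or duality argument.

We keep the first step and replace the other three by two applications of the inequality

$$
(1-\|p\|)\,\|g\|\le (e-p)^Tg\qquad\text{for } g\ge0,\ \|p\|\le 1, \tag{1.1}
$$

where $e$ is the vector of ones and $p$ is the scaled Newton step. If $z$ is the scaled slack vector of the center and $g=z+z^{-1}-2e$, then the Newton error is exactly a projection of $g$, and the right side of (1.1) is exactly $\|p\|^2$. If $g$ is instead the scaled slack vector of any feasible pair $(x,t)$, then (1.1) bounds $t$. No Newton convergence theorem, second decrement, or extended system is needed.

Several ingredients are borrowed. The least-squares view of the decrement and the dual estimate $e-p$ are those of Roos and Vial [6], and our second application is a form of weak duality. The closest precedent for the first application is Permenter [4, Theorem 3.3]. He uses the vector $z+z^{-1}-2e$ to bound a divergence from the central path in terms of the Newton direction of a primal-dual geodesic method. Our contribution is to read off the error of the ordinary Newton step from this vector, and to derive both theorems from (1.1). The improved constants are a by-product, and the four-step route would also improve those of [2].

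Section 2 states the algorithm and the results. Section 3 contains the preliminary inequalities. Section 4 analyzes one iteration, and Section 5 proves the bounds on $t$. Statement numbers cited from [2] refer to the working paper. No result of the cited works is used in the proofs.

## 2. The Parametric Center Problem

Let $X_t=\{x\in\mathbb R^n\mid Ax\le b+dt\}$, where $n\ge1$. As in [2], we assume throughout that

- $X_0$ is bounded and contains a point with $Ax<b$;
- $d$ is not in the range of $A$.

Then $A$ has full column rank, $m\ge2$, and every $X_t$ is bounded. Linear equations with right-hand sides affine in $t$ can be removed by substitution without changing the slacks, so we omit them. Let $T_{\rm MIN}$ and $T_{\rm MAX}$ be the infimum and supremum, possibly infinite, of $\{t\mid X_t\neq\emptyset\}$.

Norms are Euclidean. For a positive vector $s$, we write $S=\operatorname{diag}(s)$ and $s^{-1}=S^{-1}e$. Whenever $Ax<b+dt$ is solvable, $P(t)$ has a unique solution $\hat x_t$, and its slack vector $\hat s_t=b+dt-A\hat x_t$ satisfies the optimality condition

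$$
A^T\hat s_t^{-1}=0. \tag{2.1}
$$

We abbreviate $\hat s_0$ to $\hat s$. For a point $x$ with $s=b+dt-Ax>0$, the measure of closeness used in [2] is

$$
\delta(x,t)=\|S^{-1}A(x-\hat x_t)\|=\|S^{-1}\hat s_t-e\| .
$$

### 2.1 The Algorithm

Fix $\beta\in(0,1/9]$. The algorithm of [2] is the case $\beta=1/80$. By replacing $b$ with $b+dt^k$, we may suppose that the current iteration starts at $t=0$. From a point $\bar x$ with $\bar s=b-A\bar x>0$, compute

$$
\begin{aligned}
\bar r&=(A^T\bar S^{-2}A)^{-1}A^T\bar S^{-2}d, & \bar u&=\bar S^{-1}(d-A\bar r),\\
\alpha&=\beta/\|\bar u\|, & \bar s_\alpha&=\bar s+\alpha\bar S\bar u,\\
\bar q&=-(A^T\bar S_\alpha^{-2}A)^{-1}A^T\bar S_\alpha^{-1}e,\qquad & \bar x_{\rm NEW}&=\bar x+\alpha\bar r+\bar q .
\end{aligned}
$$

The next iteration starts from $\bar x_{\rm NEW}$, with $t$ increased by $\alpha$. Note that $\bar u$ is orthogonal to the range of $\bar S^{-1}A$, and that $\bar u\ne0$ by the assumption on $d$.

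**Theorem 2.1 (Improvement Theorem).** *Suppose $\delta(\bar x,0)\le1/21$. Then $\bar s_\alpha>0$, $A\bar x_{\rm NEW}<b+d\alpha$, and*

$$\delta(\bar x_{\rm NEW},\alpha)\le 1/25<1/21 .$$

**Theorem 2.2 (Bounds on the Parameter).** *Suppose $\delta(\bar x,0)\le1/21$, and let $\rho=e^T\bar u/\|\bar u\|$.*

*(i) If $\rho>1/20$, then $T_{\rm MIN}\ge-(m+\frac1{21})/\|\bar u\|$.*

*(ii) If $\rho<-1/20$, then $T_{\rm MAX}\le(m+\frac1{21})/\|\bar u\|$.*

*(iii) If $|\rho|\le1/20$, then $T_{\rm MIN}\ge-\frac{10}{9}m/\|\bar u\|$ and $T_{\rm MAX}\le\frac{10}{9}m/\|\bar u\|$.*

These imply Theorems 2.1 and 2.2 of [2], because for $m\ge2$,

$$
m+\tfrac1{21}\le\tfrac1{21}\big(22\sqrt{m(m+1)}+1\big),\qquad \tfrac{10}9m\le \tfrac{1.6}{\sqrt2}\,m\le1.6\sqrt{m(m-1)}+.6 .
$$

### 2.2 Performance of the Algorithm

Suppose the algorithm starts at $(x^0,t^0)$ with $\delta(x^0,t^0)\le1/21$. By Theorem 2.1, the hypothesis of both theorems then holds at every iteration. Let $t^0<t^1<\cdots$ be the parameter values generated.

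**Corollary 2.3 (Geometric Change in $t$).** *Let $\gamma=9\beta/(10m)$. If iteration $k$ is in case (i) or (iii) of Theorem 2.2, then $T_{\rm MIN}$ is finite and*

$$t^{k+1}-T_{\rm MIN}\ge(1+\gamma)(t^k-T_{\rm MIN}).$$

*If it is in case (ii) or (iii), then $T_{\rm MAX}$ is finite and*

$$T_{\rm MAX}-t^{k+1}\le(1-\gamma)(T_{\rm MAX}-t^k).$$

**Proof:** Each bound in Theorem 2.2 lies within $\frac{10}9m/\|\bar u\|=\alpha/\gamma$ of the current parameter value, and $t^{k+1}-t^k=\alpha$. ■

For $\beta=1/80$ we have $\gamma>1/(89m)$, which implies the rate $1/(128m)$ of [2]. For $\beta=1/9$ we have $\gamma=1/(10m)$.

Two supplementary facts, corresponding to Lemmas 2.4 and 2.7 of [2], follow from the same estimates.

**Proposition 2.4 (Intermediate Points).** *Under the hypothesis of Theorem 2.1, let $\bar x(t)=\bar x+(t/\alpha)(\bar x_{\rm NEW}-\bar x)$. For $0\le t\le\alpha$, we have $A\bar x(t)<b+dt$ and $\delta(\bar x(t),t)\le13/23<.585$.*

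**Proposition 2.5 (Order of the Cases).** *In a run started with $\delta(x^0,t^0)\le1/21$, case (i) of Theorem 2.2 never occurs after case (ii).*

Together these statements replace Sections 3–5 of [2]. The iteration counts and the $O(mL)$ linear programming application are deduced from them in Sections 2.3–2.4 of [2], and we do not repeat those deductions.

## 3. Notation and Preliminary Inequalities

For any vector $s>0$, let $P$ be the orthogonal projection onto the range of $S^{-1}A$, and put

$$
p=Pe=S^{-1}A(A^TS^{-2}A)^{-1}A^TS^{-1}e,\qquad \lambda(s)=\|p\| .
$$

The number $\lambda(s)$ is the Newton decrement. The Newton step $-(A^TS^{-2}A)^{-1}A^TS^{-1}e$ changes the slack vector from $s$ to $S(e+p)$. Note that $e^Tp=\|p\|^2$.

**Lemma 3.1.** *Let $s>0$ and $\lambda=\lambda(s)$.*

*(i) $\lambda\le\|\hat S^{-1}s-e\|$.*

*(ii) If $\lambda\le1$ and $g\ge0$, then $(1-\lambda)\|g\|\le(e-p)^Tg$.*

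**Proof:** By (2.1), $\hat S^{-1}s$ is orthogonal to the range of $S^{-1}A$. Hence $p=P(e-\hat S^{-1}s)$, which gives (i). For (ii), use $e-p\ge(1-\lambda)e$ and $e^Tg\ge\|g\|$. ■

The hypothesis $\delta(\bar x,0)\le1/21$ enters in only one way. It gives $\hat s\ge\frac{20}{21}\bar s$, so for every $v\in\mathbb R^m$,

$$
\|\hat S^{-1}(\bar s+\bar Sv)-e\|=\|\hat S^{-1}\bar S\,(e-\bar S^{-1}\hat s+v)\|\le\tfrac1{20}+\tfrac{21}{20}\|v\|. \tag{3.1}
$$

## 4. Analysis of One Iteration

**Lemma 4.1 (Error of a Newton Step).** *Suppose $s=b+dt-Ax>0$ and $\lambda=\lambda(s)<1$. Then $z=S^{-1}\hat s_t$ satisfies*

$$\|z-(e+p)\|\le\frac{\lambda^2}{1-\lambda}.$$

**Proof:** The vector $z-e=S^{-1}A(x-\hat x_t)$ lies in the range of $S^{-1}A$. By (2.1), $z^{-1}$ is orthogonal to that range. In particular, $e^Tz^{-1}=z^Tz^{-1}=m$. Put

$$g=(z-e)+(z^{-1}-e).$$

Then $g\ge0$, since $z_i+1/z_i\ge2$. The two projections of $g$ are

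$$
Pg=z-e-p,\qquad (I-P)g=z^{-1}-e+p .
$$

Therefore $(e-p)^Tg=e^T(I-P)g=m-m+e^Tp=\lambda^2$. By Lemma 3.1(ii),

$$
\|z-e-p\|\le\|g\|\le\frac{\lambda^2}{1-\lambda}.\qquad ■
$$

**Proof of Theorem 2.1:** Let $s=\bar s_\alpha=\bar S(e+\alpha\bar u)$. This is the slack vector of $\bar x+\alpha\bar r$ at $t=\alpha$, and it is positive because $\|\alpha\bar u\|\le1/9$. By Lemma 3.1(i) and (3.1),

$$
\lambda(s)\le\|\hat S^{-1}s-e\|\le\tfrac1{20}+\tfrac{21}{20}\cdot\tfrac19=\tfrac16. \tag{4.1}
$$

The slack vector of $\bar x_{\rm NEW}$ is therefore $S(e+p)\ge\frac56s>0$. With $z=S^{-1}\hat s_\alpha$, Lemma 4.1 gives

$$
\delta(\bar x_{\rm NEW},\alpha)=\big\|\operatorname{diag}(e+p)^{-1}(z-e-p)\big\|\le\frac65\cdot\frac{1/36}{5/6}=\frac1{25}.\qquad ■
$$

**Proof of Proposition 2.4:** Keep $s$ and $p$ as in the preceding proof. By (4.1), the entries of $\hat S^{-1}s$ are at most $7/6$, so

$$
\|\hat S^{-1}S(e+p)-e\|\le\tfrac16+\tfrac76\cdot\tfrac16=\tfrac{13}{36}.
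$$

Also $\|\hat S^{-1}\bar s-e\|\le\frac1{20}$ by (3.1). The slack vector of $\bar x(t)$ at $t$ is a convex combination of $\bar s$ and $S(e+p)$. It is therefore positive, and its decrement $\lambda$ is at most $13/36$ by Lemma 3.1(i). Lemma 4.1 and the triangle inequality give

$$\delta(\bar x(t),t)\le\lambda+\frac{\lambda^2}{1-\lambda}=\frac{\lambda}{1-\lambda}\le\frac{13}{23}.\qquad ■$$

## 5. Bounds on the Parameter

**Proof of Theorem 2.2:** Take $s=\bar s$ in Section 3, and let $\kappa=19/20$. Lemma 3.1(i) and (3.1) give $\lambda(\bar s)\le1-\kappa$. For any $t$ and any $x\in X_t$, put $\tau=t\|\bar u\|$ and

$$
g=\bar S^{-1}(b+dt-Ax)=e+t\bar u+\bar S^{-1}A(\bar x+t\bar r-x)\ \ge0 .
$$

Both $\bar u$ and $e-p$ are orthogonal to the range of $\bar S^{-1}A$, which contains $p$. Hence

$$\bar u^Tg=\|\bar u\|(\tau+\rho),\qquad (e-p)^Tg=m-\|p\|^2+\tau\rho .$$

The Cauchy–Schwarz inequality and Lemma 3.1(ii) now give

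$$
\kappa\,|\tau+\rho|\le\kappa\|g\|\le m+\tau\rho. \tag{5.1}
$$

Dropping the absolute value and rearranging, we obtain $(\tau-\kappa)(\kappa-\rho)\le m-\kappa^2$, whose right side is positive.

- If $\rho<-1/20$, then $\kappa-\rho>1$, so $\tau\le\kappa+m-\kappa^2=m+\frac{19}{400}<m+\frac1{21}$.
- If $\rho\le1/20$, then $\kappa-\rho\ge\frac9{10}$, so $\tau\le\kappa+\frac{10}9(m-\kappa^2)\le\frac{10}9m$.

These are the two upper bounds. The lower bounds follow because (5.1) is unchanged when $(\tau,\rho)$ is replaced by $(-\tau,-\rho)$. ■

**Proof of Proposition 2.5:** We use the path indicator $f(t)=d^T\hat s_t^{-1}$ of [2]. It is nonincreasing, since (2.1) gives

$$
(t'-t)\big(f(t')-f(t)\big)=(\hat s_{t'}-\hat s_t)^T(\hat s_{t'}^{-1}-\hat s_t^{-1})\le0 .
$$

Consider any iteration, shifted to start at $t=0$. From $d=A\bar r+\bar S\bar u$ and (2.1), we get $f(0)=\bar u^T\hat S^{-1}\bar s$. Thus $|f(0)-e^T\bar u|\le\|\bar u\|/20$ by (3.1). So $f$ is positive at an iteration in case (i), and negative at an iteration in case (ii). Since $t$ increases along the run, case (i) cannot follow case (ii). ■
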